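# ETP: One Early Labeling Session for Preference-Based RL in Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based RL agents often use up their label budget early and then continue without a teacher, while regret analyses usually keep the teacher available throughout. We ask how early the teacher can leave. We study finite-horizon problems with RKHS dynamics, Gaussian process noise, an RKHS reward, and independent Bradley–Terry labels on executed segments.

Our method, Explore-Then-Panel (ETP), explores without labels using a constant-factor planning oracle. It then submits one non-adaptive batch of comparisons, with no pair repeated. The learned reward values every policy to within $\varepsilon$, up to a common constant. Suppose actions and initial states are bounded, the reward kernel is finite-rank or RBF, and the dynamics kernel is finite-rank, RBF, or Matérn of any smoothness. Then the batch is submitted after $\tilde O(1/\varepsilon)$ episodes, although finding an $\varepsilon$-optimal policy can take $\Omega(1/\varepsilon^2)$ episodes or more. Consequently, one session at episode $\tilde O(\sqrt N)$ adds only $\tilde O(\sqrt N)$ to the $N$-episode regret of any known-reward algorithm.

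For kernels with polynomial covering numbers, we bound the deadline and the label count by the Kolmogorov dimensions of the two feature sets. Worst-case lower bounds match up to logarithms when these dimensions satisfy a doubling condition and the horizon, state dimension, link and covering exponents are fixed.

## 1 Introduction

A teacher gives a preference-based agent two things: labels, and time spent waiting for behavior worth labeling. The two are different resources. Only executed segments can be shown, so a teacher who leaves early may never see the behavior that the trained agent eventually finds.

Practical methods nevertheless stop asking early. UBP2, the model-based method of Nabail et al. [1], draws queries from its replay buffer until a fixed budget runs out. With its smallest budgets, this happens about a tenth of the way through training. Its regret theorem does not cover that situation. The theorem assumes a calibrated reward posterior that improves with every episode, and the authors list the missing account of preference learning as a limitation.

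A known way to dismiss the teacher is to explore without labels and then label once [2]. Existing guarantees for this approach use order $\varepsilon^{-2}$ exploration episodes, which leads to $N^{2/3}$ regret.

We show that supervision can end much sooner, for two reasons. First, the world model only has to find rare behavior with roughly the best possible probability. Under Gaussian noise, a model whose error is somewhat below the noise level does this, almost regardless of $\varepsilon$. Second, $n$ segments form about $n^2$ pairs. A buffer of size $1/\varepsilon$ can therefore support $1/\varepsilon^2$ distinct comparisons.

Our main contributions, under the assumptions of Section 5, are:

- We give a one-session method that learns the reward uniformly over all policies. Calibration is proved from the labels. The dynamics kernel matters only at about the scale of the process noise (Theorem 5.7).
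- We derive regret bounds with an absent teacher. For a Matérn-$\nu$ reward in dimension $d$ and standard dynamics kernels, $\tilde O(N)$ labels give additional regret $\tilde O(N^{(\nu+d)/(2\nu+d)})$ for every $\nu>0$. The reward term in [1] is sublinear only for $\nu>d$ (Corollary 5.8).
- We prove a lower bound for each term of the deadline, and for the label count, in the worst case over environments with given feature sets. These bounds hold for adaptive learners (Theorem 5.9).
- We obtain the $1/\varepsilon$ deadline for finite MDPs with arbitrary transitions as well (Theorem 5.10).

## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Recent regret bounds for kernel MDPs [3] and for kernel or general preference bandits [4, 5] use a new comparison in every round. Wang, Liu and Jin [6] reduce preference-based RL to robust reward-based RL with few labels. They repeat comparisons and keep the teacher on call during the whole run.

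The closest work separates exploration from labeling. Kong and Yang [7] explore and then query actively. Zhan et al. [2] collect trajectories for one labeling stage, with linear rewards in tabular or linear MDPs. Both use order $\varepsilon^{-2}$ exploration episodes. To our knowledge, the earliest possible end of supervision has not been characterized.

### 2.2 Epistemic uncertainty in model-based RL

Optimism for RKHS dynamics with Gaussian noise is analyzed in [8, 9], using additive simulation bounds. We use a multiplicative bound, by the argument behind the Gaussian mechanism of differential privacy [10].

Several other tools are borrowed:

- Planning to escape a known set goes back to Kearns and Singh [11]. Wagenmaker et al. [12] cover linear MDPs at a cost inversely proportional to the uncovered probability. Qiao et al. [13] use multiplicatively accurate tabular models.
- Choosing a design independently of the observation noise is due to Auer [14], and our regression lemma follows [15].
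- Our counting lemma combines the projection argument of [16] with a change of regularizer as in [17].
- Our label estimator combines Rasch's cancellation of a common opponent [18] with the inverse-binomial estimator of a log-probability [19].

## 3 Preliminaries

An episode has $T$ steps. Write $z_t=(t,s_t,a_t)$, where $s_t\in\mathbb R^{d_s}$. The initial distribution is known. Policies may be randomized and history-dependent, and all maps are measurable. The value of a policy under a reward $r$ and the true dynamics is
$$\eta(\pi,r)=\mathbb E_\pi\Big[\frac1T\sum_{t=0}^{T-1}r(z_t)\Big].$$
The true reward $r^*$ is never observed. The regret is $R_N=\sum_{i\le N}\big(\sup_\pi\eta(\pi,r^*)-\eta(\pi_i,r^*)\big)$.

### 3.1 Preference-Based Reward Learning

Each trajectory $\tau$ is cut into $T/L$ consecutive segments of length $L$, where $L$ divides $T$. These segments enter the replay buffer. For a segment $x$ and a function $r$, we write $r(x)$ for the average of $r$ over the steps of $x$.

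A query shows the teacher two buffer entries and returns the preferred one. A learner has **deadline** $n$ and **budget** $Q$ if it makes at most $Q$ queries, all before episode $n+1$ begins.

### 3.2 Measuring the Complexity of a Kernel

Let $\Phi$ be a subset of the unit ball of a Hilbert space. Its **Kolmogorov dimension** $m(u)$ is the least positive integer $m$ such that $\Phi$ lies within distance $u$ of a subspace of dimension at most $m$.

For kernel features on a fixed box in $\mathbb R^d$, standard interpolation and bump-function estimates [20, 21] give the following. The dimension $m(u)$ is bounded for finite-rank kernels, polylogarithmic in $1/u$ for the RBF kernel, and of order $u^{-d/\nu}$ for the Matérn-$\nu$ kernel.

Given a list of vectors $v_1,\dots,v_M$ and $\lambda>0$, the GP posterior variance is
$$\operatorname{sd}(v)^2=\min_{\alpha\in\mathbb R^M}\Big\|v-\sum_i\alpha_iv_i\Big\|^2+\lambda\|\alpha\|^2.\tag{1}$$
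The minimizer $\alpha(v)$ is linear in $v$. With responses $y\in\mathbb R^M$, the ridge prediction at $v$ is $\langle\alpha(v),y\rangle$.

## 4 ETP: Explore-Then-Panel

Let $\phi_d$ and $\phi_r$ be the feature maps of the dynamics and reward kernels. Let $Z$ be a region that trajectories rarely leave. The numerical parameters are set in Appendix A.1.

### 4.1 Uncertainty-Guided Exploration

Exploration has $T$ phases. In each episode, the planner approximately maximizes the expectation of a score $G(\tau)\in[0,1]$ under the model learned so far. The agent then executes the resulting policy.

**Dynamics phases.** For $h=0,\dots,T-2$, start an empty list with regularizer $\lambda_d$. Earlier phases have produced models $\hat f_t$ and sets $K_t$ for $t<h$. Use the score
$$G(\tau)=\mathbf 1\{z_t\in K_t\ \forall t<h,\ \ z_h\in Z,\ \ \operatorname{sd}(\phi_d(z_h))>u_d\}.\tag{2}$$
Whenever an executed trajectory scores 1, append $\phi_d(z_h)$ to the list with response $s_{h+1}$. The responses are not used until the phase ends. At that point, let $\hat f_h$ be the coordinatewise ridge prediction, and set
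$$K_h=\{z\in Z:\operatorname{sd}(\phi_d(z))\le u_d\}.$$

**Reward phase.** Call $\tau$ *covered* if $z_t\in K_t$ for all $t<T-1$ and $z_{T-1}\in Z$. Define $\psi(z)=(\phi_r(z),1)/\sqrt2$, and let $\psi(x)$ be its average over a segment. Start an empty list with regularizer $\lambda_r$. With $g(\tau)=\max_{x\in\tau}\operatorname{sd}(\psi(x))$, use the score
$$G(\tau)=g(\tau)\,\mathbf 1\{\tau\text{ is covered},\ g(\tau)>u_r\}.\tag{3}$$
Whenever the score is positive, append the feature of a maximizing segment. Call the listed segments $x_1,\dots,x_M$.

### 4.2 Panel Preference Selection

Run $k\ell$ further episodes with any policy and take one segment from each. These segments form the **panel**, which is split into $k$ groups of size $\ell$. Compare every listed segment with every panel segment once. This is the only contact with the teacher.

### 4.3 Reward Model

Fix $i\ne i'$ and a group $j$. Go through the group in order. Write $+$ when $x_i$ beat the panel segment and $x_{i'}$ lost to it. Write $-$ in the opposite case, and write nothing otherwise.

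If the resulting string begins with a maximal run of $R$ equal signs, let
$$D^j_{ii'}=\pm\frac1b\Big(1+\frac12+\dots+\frac1R\Big),$$
with the sign of that run. Here $b$ is the teacher's inverse temperature. Set $D^j_{ii'}=0$ if the string is empty or $i=i'$. Define
$$y_i=\frac1{kM}\sum_{j=1}^k\sum_{i'=1}^MD^j_{ii'}.\tag{4}$$
The output is the per-step reward $\hat r(z)=\langle\alpha(\psi(z)),y\rangle$ on $Z$, with $\hat r=0$ elsewhere. Any known-reward RL algorithm can then be run on $\hat r$.

## 5 Theoretical Results

The first two assumptions are the noise, RKHS and teacher assumptions of [1], with states and rewards rescaled. We do not need continuity.

**Assumption 5.1 (Dynamics).** We have $s_{t+1}=f^*(z_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors and $\sigma\in(0,1]$ is known. Each coordinate satisfies $f^*_j=\langle\vartheta_j,\phi_d\rangle$, with $\|\vartheta_j\|\le1$ and $\|\phi_d\|\le1$.

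**Assumption 5.2 (Reward and teacher).** We have $r^*=\langle\theta,\phi_r\rangle$, with $\|\theta\|\le1$ and $\|\phi_r\|\le1$. Labels are drawn independently, with
$$\mathbb P(x\succ x')=\big(1+e^{-b(r^*(x)-r^*(x'))}\big)^{-1}\in[\kappa,1-\kappa]$$
for known $b\ge1$ and $\kappa>0$. One can always take $\kappa=1/(1+e^{2b})$.

**Assumption 5.3 (Working region).** Every policy stays in the known set $Z$ with probability at least $1-\varepsilon/20$. There are $w_d,w_r\ge1$ such that, for all $\rho\le1$, the sets $\phi_d(Z)$ and $\{\phi_r(x):x\in Z^L\}$ can be covered by $(3/\rho)^{w_d}$ and $(3/\rho)^{w_r}$ balls of radius $\rho$, respectively.

With bounded actions and initial states, Gaussian tails allow $Z$ to be a box of side $O(\sqrt{\log(Td_s/\varepsilon)})$. For the standard kernels in fixed dimension and with fixed $L$, the exponents $w_d,w_r$ are then at most polylogarithmic in $1/\varepsilon$. We write $m_d$ and $m_r$ for the Kolmogorov dimensions of $\phi_d(Z)$ and $\phi_r(Z)$.

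**Assumption 5.4 (Approximate planner).** Let $\hat{\mathbb E}_\pi$ denote expectation under the learned model, with the same process noise. The planner returns a policy $\pi$ with $\hat{\mathbb E}_\pi G\ge\frac12\sup_{\pi'}\hat{\mathbb E}_{\pi'}G$.

The planner's relative error does not have to vanish. The next two lemmas express the two reasons that supervision can end early.

**Lemma 5.5 (A coarse model preserves rare events).** *Let Assumption 5.1 hold, and let $\iota\ge1$ and $h<T$. Suppose that $\|\hat f_t-f^*\|\le\sigma/\sqrt{8T\iota}$ on $K_t$ for all $t<h$. Let $G(z_0,\dots,z_h)\in[0,1]$ vanish unless $z_t\in K_t$ for all $t<h$. Then every policy satisfies*
$$\mathbb E_\pi G\le2\hat{\mathbb E}_\pi G+e^{-\iota},\qquad\hat{\mathbb E}_\pi G\le2\mathbb E_\pi G+e^{-\iota}.$$

Call a random vector $\zeta$ *$\omega$-sub-Gaussian* if $\mathbb P(|\langle\alpha,\zeta\rangle|>t\|\alpha\|)\le2e^{-t^2/(2\omega^2)}$ for all $\alpha$ and all $t>0$.

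**Lemma 5.6 (The panel gives accurate ratings).** *Let Assumption 5.2 hold, and condition on the buffer. With $c=\frac1M\sum_ir^*(x_i)$, the estimates (4) satisfy*
$$y_i=r^*(x_i)-c+e_i+\zeta_i.$$
*Here $e$ is deterministic with $|e_i|\le e^{-\kappa^2\ell}/\kappa$, and $\zeta$ is $\omega$-sub-Gaussian with $\omega=2(1+\log\ell)/\sqrt k$.*

For $\varepsilon,\delta\in(0,\frac12]$, define
$$\iota=\log\frac{200T}{\varepsilon},\qquad\bar m_d=m_d\Big(\frac{\sigma}{34\sqrt{Td_s\iota}}\Big),\qquad\bar m_r=m_r\Big(\frac\varepsilon{40}\Big),\qquad U=\sup_{\varepsilon/40\le u\le1}u\,m_r(u).$$
In the next theorem, $\tilde O$ hides absolute constants and powers of $\Lambda=\log\frac{2Td_sw_dw_r\bar m_d\bar m_r}{\sigma\kappa\varepsilon\delta}$.

**Theorem 5.7 (One early session).** *Let Assumptions 5.1–5.4 hold. ETP submits one batch of distinct pairs, with deadline and budget*
$$n=\tilde O\Big(\frac{T^3d_sw_d\,\bar m_d+U+\kappa^{-2}\sqrt{w_r\bar m_r}}{\varepsilon}\Big),\qquad Q=\tilde O\Big(\frac{w_r\bar m_r}{\kappa^2\varepsilon^2}\Big).$$
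*With probability at least $1-\delta$, we have $|\hat r|\le7$, and there is a constant $c$ such that*
$$\sup_\pi\ \mathbb E_\pi\max_{x\in\tau}\big|\hat r(x)+c-r^*(x)\big|\le\varepsilon.\tag{5}$$
*In particular, $|\eta(\pi,\hat r)+c-\eta(\pi,r^*)|\le\varepsilon$ for every policy. If pairs may be repeated, the square-root term can be dropped from $n$.*

Since (5) covers all policies, later optimization cannot exploit the errors of $\hat r$ by more than $2\varepsilon$.

**Corollary 5.8 (Regret after the teacher leaves).** *Let Assumptions 5.1–5.4 hold. Suppose an algorithm has expected regret at most $R^{\rm known}_N$ over up to $N$ episodes, for every known per-step reward bounded by 7. Running it on $\hat r$ after ETP gives*
$$\mathbb ER_N\le R^{\rm known}_N+2n+2(\varepsilon+\delta)N.$$

**Explicit rates.** Suppose that actions and initial states are bounded, and that the dynamics kernel is finite-rank, RBF, or Matérn of any smoothness. Then $\bar m_d$ is polylogarithmic in $1/\varepsilon$. The table omits logarithms and fixes all parameters except $\varepsilon$ and $N$. Its last two columns take $\delta=1/N$ and choose $\varepsilon$ so that $Q=\tilde O(N)$.

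| Reward kernel | Deadline | Labels | Deadline at $Q\approx N$ | Added regret |
|---|---|---|---|---|
| Finite-rank or RBF | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\sqrt N$ | $\sqrt N$ |
| Matérn, $\nu\ge d/2$ | $\varepsilon^{-1-d/(2\nu)}$ | $\varepsilon^{-2-d/\nu}$ | $\sqrt N$ | $N^{\frac{\nu+d}{2\nu+d}}$ |
| Matérn, $\nu<d/2$ | $\varepsilon^{-d/\nu}$ | $\varepsilon^{-2-d/\nu}$ | $N^{\frac d{2\nu+d}}$ | $N^{\frac{\nu+d}{2\nu+d}}$ |

Learning to act can take far longer. With $s_1=f^*(a_0)+\sigma\xi$ and the known reward $\tanh s_1$, control is a kernel bandit problem. For Matérn-$\nu$ dynamics and $d_a$-dimensional actions, it needs $\Omega(\varepsilon^{-2-d_a/\nu})$ episodes [21].

We now show that each term of Theorem 5.7 is needed.

**Theorem 5.9 (Lower bounds).** *Fix $\sigma$, $b$, and subsets $\Phi_d,\Phi_r$ of Hilbert unit balls, with Kolmogorov dimensions $m_d,m_r$. Consider all environments with $T\le2$, $L=d_s=1$, and known feature maps taking values in these sets.*

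*Suppose that each such environment has a learner with deadline $n$ and budget $Q$ that outputs an $\varepsilon$-optimal policy with probability at least $3/4$, for all parameters allowed by Assumptions 5.1 and 5.2. The learner may query adaptively, and is told $f^*$ after the deadline. Then:*

*(a) We have $n\ge u\,m_r(u)/(30\varepsilon)$ for every $u\ge5\varepsilon$ with $m_r(u)\ge3$.*

*(b) If $m=m_r(5\varepsilon)\ge3$, then $Q\ge m/(20b^2\varepsilon^2)$. Moreover:*

- *if no pair is repeated, then $n\ge\sqrt{m/10}\,/(b\varepsilon)$;*
- *if each segment is shown at most $J$ times, then $n\ge m/(10Jb^2\varepsilon^2)$;*
- *if comparisons are replaced by one $\mathcal N(r^*(x),1)$ rating per segment, then $n\ge m/(40\varepsilon^2)$.*

*(c) If $m_r(u_0)\ge3$ for some $u_0\ge20\varepsilon$, and $m'=m_d\big(6\sigma\sqrt{\log(16n)}\big)\ge3$, then $n\ge u_0m'/(70\varepsilon)$.*

To compare the two theorems, regard the bounds on $T,d_s,b,1/\kappa,w_d,w_r$ as constants. Suppose that $m_r(u_0)\ge3$ for a constant $u_0$, and that both dimensions satisfy the doubling condition $m(u/2)=O(m(u))$. For $\varepsilon\le u_0/20$, the minimax deadline without repeated pairs and the minimax budget are then
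$$n^*=\tilde\Theta\Big(\frac{m_d(\sigma)+\sup_{\varepsilon\le u\le1}u\,m_r(u)+\sqrt{m_r(\varepsilon)}}{\varepsilon}\Big),\qquad Q^*=\tilde\Theta\Big(\frac{m_r(\varepsilon)}{\varepsilon^2}\Big).$$
One session attains both. With repeated pairs, the same formulas hold without the square-root term.

Part (b) also shows why the replay buffer matters. A learner that uses each segment only a bounded number of times, or that receives one noisy numerical reward per segment, needs a deadline of order $m_r(\varepsilon)/\varepsilon^2$.

**Theorem 5.10 (Finite MDPs).** *Replace Assumption 5.1 by arbitrary unknown transitions on $S$ states and $A$ actions, and let $Z$ be the whole space. Keep the assumptions on the reward, teacher and planner. With modified dynamics phases, Theorem 5.7 holds with $T^4S^2A$ in place of $T^3d_sw_d\bar m_d$, up to logarithms in $S$ and $A$.*

For linear rewards on finite MDPs, this reduces the dependence of the exploration stage on $\varepsilon$ from $\varepsilon^{-2}$ in [2] to $\varepsilon^{-1}$. Unlike in [2], the agent finishes learning the dynamics after the teacher has left.

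## 6 Conclusion

In kernel models with Gaussian noise, reward learning can finish long before the agent knows how to act well. A coarse world model is enough to collect the relevant behavior, and one batch of comparisons is enough to value it. For finite-rank rewards and standard dynamics kernels, a deadline of about $\sqrt N$ suffices for $\sqrt N$ added regret. Theorem 5.9(a), applied to the average policy after the deadline, shows that it is also necessary in the worst case.

## 7 Limitations

The gain relies on label noise being independent across pairs, as in the Bradley–Terry model. If the teacher forms one noisy impression of each segment and reuses it, the rating bound in Theorem 5.9(b) applies instead.

The results are statistical. They assume a planning oracle, and we report no experiments. We treat undiscounted finite-horizon returns, which are sums of the segment scores that the teacher compares.

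The dependence on $T$, $d_s$, $\kappa$ and the covering exponents is not claimed to be optimal, and $1/\kappa$ can be exponential in $L$. Finally, the lower bounds choose piecewise constant feature maps with values in the given sets. A particular environment may be easier.

## A Proofs

### A.1 Definitions and Clarifications

By (1), $\operatorname{sd}$ is a seminorm, with $\operatorname{sd}(v)\le\|v\|$ and $\sqrt\lambda\,\|\alpha(v)\|\le\operatorname{sd}(v)$. It does not increase when the list grows, and it does not decrease when $\lambda$ grows.

**Lemma A.1 (Counting).** *Let $u\in(0,1]$. Let $v_1,v_2,\dots$ have norm at most 1 and lie within $u/2$ of a subspace $E$ of dimension at most $m$. Let $\operatorname{sd}_i$ be the posterior deviation of $v_i$ given its predecessors. Then*
$$\#\{i:\operatorname{sd}_i>u\}\le10\,m\max\{1,\lambda/u^2\}\log(2/u).$$

*Proof.* Keep any $M$ of the vectors being counted, delete the others, and raise $\lambda$ to $\lambda'=\max\{\lambda,u^2\}$. All remaining deviations still exceed $u$. Put $V=I+\sum_iv_iv_i^\top/\lambda'$. Since $u^2/\lambda'\le1$,
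$$\log\det V=\sum_i\log(1+\operatorname{sd}_i^2/\lambda')\ge(\log2)\,Mu^2/\lambda'.$$

By Fischer's inequality, $\det V$ is at most the product of the determinants of its blocks on $E$ and $E^\perp$. Apply AM–GM to the first block and $\log\det(I+B)\le\operatorname{tr}B$ to the second. This gives
$$\log\det V\le m\log\Big(1+\frac M{\lambda'm}\Big)+\frac{Mu^2}{4\lambda'}.$$
With $q=Mu^2/(\lambda'm)$, we obtain $0.44q\le\log(1+q)+2\log(1/u)$. Since $\log(1+q)\le1+0.24q$, it follows that $q\le5+10\log(1/u)\le10\log(2/u)$. ∎

**Lemma A.2 (Calibration for a fixed list).** *Fix a list of length at most $\bar M$, where $\bar M\ge1$. Let $y_i=\langle\theta',v_i\rangle+e_i+\zeta_i$, where $\|\theta'\|\le2$, $\|e\|\le\sqrt\lambda$, and $\zeta$ is $\omega$-sub-Gaussian. Let $\Psi$ have covering numbers at most $(3/\rho)^w$, and let $u\in(0,1]$. Suppose that*
$$\lambda\ge2\omega^2\log\frac{2\big(\bar M+(3\sqrt{\bar M}/u)^w\big)}{\delta'}.\tag{6}$$
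*Then, with probability at least $1-\delta'$,*
$$|\langle\alpha(v),y\rangle-\langle\theta',v\rangle|\le4\operatorname{sd}(v)+2u\qquad\text{for all }v\in\Psi.$$

*Proof.* The error equals
$$\Big\langle\theta',\sum_i\alpha_i(v)v_i-v\Big\rangle+\langle\alpha(v),e\rangle+\langle\alpha(v),\zeta\rangle.$$
By (1), the first two terms have total magnitude at most $3\operatorname{sd}(v)$.

Take a net of $\Psi$ of radius $\rho=u/\sqrt{\bar M}$. By (6) and a union bound, the following holds with probability at least $1-\delta'$. Every coordinate has $|\zeta_i|\le\sqrt\lambda$, and every net point $v'$ has $|\langle\alpha(v'),\zeta\rangle|\le\sqrt\lambda\,\|\alpha(v')\|\le\operatorname{sd}(v')$. For $\|v-v'\|\le\rho$, linearity then gives
$$|\langle\alpha(v),\zeta\rangle|\le\operatorname{sd}(v')+\|\alpha(v-v')\|\sqrt{\bar M\lambda}\le\operatorname{sd}(v)+\rho+\rho\sqrt{\bar M}\le\operatorname{sd}(v)+2u.\qquad∎$$

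**Parameters.** Let $C$ be a sufficiently large absolute constant, and let $\delta'=\delta/(T(d_s+1))$. For the dynamics phases, set
$$u_d=\frac\sigma{17\sqrt{Td_s\iota}},\qquad\lambda_d=C\sigma^2w_d\Lambda,\qquad B_d=10\,\bar m_d\frac{\lambda_d}{u_d^2}\log\frac2{u_d}.$$
For the reward phase and the panel, set
$$u_r=\frac\varepsilon{20},\qquad\lambda_r=\max\Big\{u_r^2,\ u_r\sqrt{\frac{w_r}{\bar m_r}}\Big\},\qquad\ell=\Big\lceil\frac{C\Lambda}{\kappa^2}\Big\rceil,\qquad k=\Big\lceil\frac{Cw_r\Lambda^3}{\lambda_r}\Big\rceil,$$
$$B_r=\sum_{u\in\{u_r,2u_r,4u_r,\dots\},\ u<1}40\,u\,m_r(u/2)\max\{1,\lambda_r/u^2\}\log\frac2{u_r}.$$
Each dynamics phase lasts $\lceil640T(B_d+\log(1/\delta'))/\varepsilon\rceil$ episodes. The reward phase lasts $\lceil640(B_r+\log(1/\delta'))/\varepsilon\rceil$ episodes.

### A.2 Analysis of Exploration

**Proof of Lemma 5.5.** Redefine $\hat f_t$ to equal $f^*$ outside $K_t$. This does not change $\hat{\mathbb E}_\pi G$, because $G$ vanishes on every path that is affected.

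Let $\Delta_t=(f^*-\hat f_t)(z_t)/\sigma$, so that $\|\Delta_t\|^2\le1/(8T\iota)$. The policy contributes the same factors to both path laws. Under the true law, the log-likelihood ratio of the true law to the model law is therefore
$$\sum_{t<h}\langle\Delta_t,\xi_t\rangle+\frac12\sum_{t<h}\|\Delta_t\|^2.$$
The second term is at most $1/16$. The first is a martingale with conditionally Gaussian increments and total variance at most $1/(8\iota)$. It exceeds $1/2$ with probability at most $e^{-\iota}$.

Outside that event, the likelihood ratio is at most $e^{9/16}<2$. This proves the first inequality. Exchanging the two laws proves the second. ∎

**Lemma A.3 (One phase).** *Let $G_1\ge G_2\ge\dots$ be scores in $[0,1]$, each determined before its episode and each satisfying the conclusion of Lemma 5.5. Suppose that the executed trajectories always satisfy $\sum_{i\le n_0}G_i(\tau_i)\le B$. Under Assumption 5.4, with probability at least $1-\delta'$,*
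$$\sup_\pi\mathbb E_\pi G_{n_0+1}\le\frac{16(B+\log(1/\delta'))}{n_0}+5e^{-\iota}.$$

*Proof.* Let $\mu_i=\mathbb E_{\pi_i}G_i$. Apply Lemma 5.5, the planner's guarantee, and Lemma 5.5 again:
$$\sup_\pi\mathbb E_\pi G_{n_0+1}\le\sup_\pi\mathbb E_\pi G_i\le4\hat{\mathbb E}_{\pi_i}G_i+e^{-\iota}\le8\mu_i+5e^{-\iota}.\tag{7}$$
Every random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\exp\sum_i(\mu_i/2-G_i(\tau_i))$ is a supermartingale. By Markov's inequality, $\sum_{i\le n_0}\mu_i\le2(B+\log(1/\delta'))$ with probability at least $1-\delta'$. Average (7) over $i$. ∎

### A.3 Analysis of the Panel

**Proof of Lemma 5.6.** *Bias.* Fix $i\ne i'$ and a group. Suppose $x_i$ and $x_{i'}$ beat a given panel segment with probabilities $q$ and $q'$. The signs $+$ and $-$ then have probabilities $q(1-q')$ and $(1-q)q'$. Their sum is at least $\kappa$. Their ratio is $e^{b(r^*(x_i)-r^*(x_{i'}))}$, whatever the panel segment.

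Condition on which panel segments produce a sign, and suppose that $J$ of them do. The signs are then independent, and each is $+$ with probability $p=\mathbb P(x_i\succ x_{i'})$. The first $t$ signs are all $+$ with probability $p^t$, and all $-$ with probability $(1-p)^t$. The conditional mean of $bD^j_{ii'}$ is therefore
$$\sum_{t=1}^J\frac{p^t-(1-p)^t}{t}.$$
The infinite series equals $\log\frac p{1-p}=b(r^*(x_i)-r^*(x_{i'}))$. The omitted tail has magnitude at most $(1-\kappa)^J/\kappa$. Also $\mathbb E(1-\kappa)^J\le(1-\kappa^2)^\ell$. Since $b\ge1$, averaging over $i'$ and $j$ gives the bound on $e_i$.

*Fluctuation.* Let $\zeta=y-\mathbb Ey$ and $H=1+\log\ell$, so that $|D^j_{ii'}|\le H$. The labels form $Mk$ independent blocks, one for each listed segment and group. Changing block $(i,j)$ changes $\langle\alpha,y\rangle$ by at most
$$\frac{2H}k\Big(|\alpha_i|+\frac{\|\alpha\|_1}M\Big).$$
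Since $\|\alpha\|_1\le\sqrt M\|\alpha\|$, the squares of these bounds sum to at most $16H^2\|\alpha\|^2/k$. McDiarmid's inequality gives $\omega=2H/\sqrt k$. ∎

### A.4 Analysis of the Complete Method

**Proof of Theorem 5.7.** The proof uses at most $T(d_s+1)$ events. Each fails with probability at most $\delta'$ when the earlier phases have succeeded.

*Step 1: dynamics phases.* By Lemma A.1, each list has length at most $B_d$. This also bounds the total score in the phase.

Within phase $h$, the scores, policies and list depend only on earlier phases and on the prefixes $(z_0,\dots,z_h)$. They do not depend on the step-$h$ noises of this phase. Conditionally on all these prefixes, the response noises are therefore independent $\mathcal N(0,\sigma^2I)$ vectors.

Apply Lemma A.2 to each coordinate, with $\omega=\sigma$, $u=u_d$ and $\bar M=B_d$. The logarithm in (6) is $O(w_d(\Lambda+\log C))$, so (6) holds for large $C$. On $K_h$ we obtain
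$$\|\hat f_h-f^*\|\le6u_d\sqrt{d_s}\le\sigma/\sqrt{8T\iota}.$$
By induction, Lemma 5.5 applies in every phase.

The scores (2) decrease within a phase, and $5e^{-\iota}=\varepsilon/(40T)$. Lemma A.3 thus gives, for every policy,
$$\mathbb P_\pi(z_t\in K_t\ \forall t<h,\ z_h\in Z\setminus K_h)\le\frac\varepsilon{20T}.$$
Summing over $h$ and adding the probability of leaving $Z$ gives
$$\sup_\pi\mathbb P_\pi(\tau\text{ is not covered})\le\varepsilon/10.\tag{8}$$

*Step 2: reward phase.* Distance to a subspace is convex. The set $\Psi=\{\psi(x):x\in Z^L\}$ therefore lies within $u/2$ of a subspace of dimension at most $m_r(u/2)+1\le2m_r(u/2)$. Lemma A.1 gives
$$M\le\bar M:=20\,\bar m_r(\lambda_r/u_r^2)\log(2/u_r).$$
Each positive score is the posterior deviation of the appended vector. Group these scores into dyadic intervals $(u,2u]$ and apply Lemma A.1 to each. The total score is at most $B_r$. The scores (3) decrease, so by Lemma A.3 the final score satisfies
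$$\sup_\pi\mathbb E_\pi G\le\varepsilon/20.\tag{9}$$

*Step 3: labels.* Condition on the buffer, which was collected without labels. Take $c$ from Lemma 5.6, or $c=0$ if the list is empty. Then $r^*-c=\langle\theta',\psi\rangle$, where $\theta'=\sqrt2(\theta,-c)$ has norm at most 2.

We check the conditions of Lemma A.2. Since $\log(\bar M/\lambda_r)=O(\Lambda)$, the choice of $\ell$ gives $\|e\|\le\sqrt{\bar M}e^{-\kappa^2\ell}/\kappa\le\sqrt{\lambda_r}$. The right side of (6) is $O(w_r(\Lambda+\log C)^3/k)$, which is at most $\lambda_r$ for large $C$. Hence
$$|\hat r(x)+c-r^*(x)|\le4\operatorname{sd}(\psi(x))+2u_r\qquad\text{for all }x\in Z^L.\tag{10}$$

Taking $x=(z,\dots,z)$ shows that the per-step error is at most 5 on $Z$. Outside $Z$ it is at most 2. So $|\hat r|\le7$, and every segment has error at most 5.

On a covered trajectory, $g\le G+u_r$, so (10) bounds every segment error by $4G+6u_r$. By (8) and (9), the left side of (5) is at most
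$$5\cdot\frac\varepsilon{10}+4\cdot\frac\varepsilon{20}+6\cdot\frac\varepsilon{20}=\varepsilon.$$
The statement about values follows because a return is an average of segment scores.

*Step 4: cost.* We have $B_d=\tilde O(Td_sw_d\bar m_d)$, so the dynamics phases take $\tilde O(T^3d_sw_d\bar m_d/\varepsilon)$ episodes. Since $u_r\bar m_r\le2U$,
$$B_r=\tilde O(U+\lambda_r\bar m_r/u_r)=\tilde O\big(U+\sqrt{w_r\bar m_r}\big).$$
Since $\lambda_r\le w_r$, the panel has size
$$k\ell=\tilde O\Big(\frac{w_r}{\kappa^2\lambda_r}\Big)=\tilde O\Big(\frac{\sqrt{w_r\bar m_r}}{\kappa^2\varepsilon}\Big).$$
This proves the bound on $n$. The number of labels is at most $\bar Mk\ell=\tilde O(w_r\bar m_r/(\kappa^2\varepsilon^2))$.

If pairs may be repeated, take $\lambda_r=u_r^2$ and fill the panel with copies of one segment. Steps 1–3 and the label count are unchanged. The panel now costs one episode, and $B_r=\tilde O(U)$. ∎

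**Proof of Corollary 5.8.** Each episode has regret at most 2. This accounts for the first $n$ episodes and for the failure event. When (5) holds, the suboptimality of any policy under $r^*$ exceeds its suboptimality under $\hat r$ by at most $2\varepsilon$. ∎

### A.5 Analysis of the Lower Bounds

The next lemma is the classical maximum-volume argument behind Auerbach bases.

**Lemma A.4.** *Let $\Phi$ have Kolmogorov dimension $m=m(u)\ge2$. There are $v_1,\dots,v_m\in\Phi$ and vectors $\theta_1,\dots,\theta_m$ of norm at most 1 such that $\langle\theta_i,v_j\rangle=\frac u2\mathbf 1\{i=j\}$.*

*Proof.* The span of $\Phi$ has dimension at least $m$. Choose $m$ points whose parallelepiped has at least half the supremal volume. Let $E_i$ be the span of the chosen points other than $v_i$.

Since $\dim E_i=m-1$, some point of $\Phi$ is farther than $u$ from $E_i$. Substituting it for $v_i$ can at most double the volume, so $\operatorname{dist}(v_i,E_i)\ge u/2$. Take $\theta_i$ to be the appropriate multiple of the component of $v_i$ orthogonal to $E_i$. ∎

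**Proof of Theorem 5.9.** In all constructions, $s_0\sim\mathcal N(0,1)$, and $I$ is a set of initial states of probability $p$.

*Part (a).* Apply Lemma A.4 to $\Phi_r$ at scale $u$, with $m=m_r(u)$. Take $T=1$, $p=5\varepsilon/u$, and $K=m-1\ge2$ actions. Set $\phi_r=v_a$ when $s_0\in I$ and action $a$ is played, and $\phi_r=v_m$ otherwise.

Let $\mathbb P_i$ be the law of the run under $\theta_i$, for $i\le K$, and let $\mathbb P_0$ be the law under $\theta=0$. Under $\theta_i$ the optimal value is $pu/2=2.5\varepsilon$. An $\varepsilon$-optimal policy must play $i$ with probability at least $3/5$ given $s_0\in I$. So any output is $\varepsilon$-optimal for at most one $i$.

The runs under $\mathbb P_i$ and $\mathbb P_0$ can be coupled to agree unless $v_i$ enters the buffer by the deadline. The expected number of visits to $I$ by then is $np$. Summing the success probabilities over $i$ gives $3K/4\le np+1$. Hence $np\ge K/4\ge m/6$, which is (a).

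*Part (b).* Use the same construction with $u=5\varepsilon$ and $p=1$. The KL divergence from a fair coin to a coin with log-odds $t$ is $\log\cosh(t/2)\le t^2/8$. A query involves at most two of the $v_i$. By the chain rule,
$$\sum_i\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le Qb^2u^2/16.$$
The inequalities of Pinsker and Jensen give
$$\frac34\le\frac1K+\sqrt{\frac{Qb^2u^2}{32K}}.$$
Thus $Q\ge2K/(b^2u^2)\ge m/(20b^2\varepsilon^2)$.

The buffer holds $n$ segments. The learner makes at most $n^2/2$ queries if no pair is repeated, and at most $nJ/2$ if each segment is shown at most $J$ times. Substituting these for $Q$ gives the first two deadline bounds. With ratings, the divergences sum to at most $nu^2/8$, and the same argument gives $n\ge K/u^2\ge m/(40\varepsilon^2)$.

*Part (c).* Apply Lemma A.4 to $\Phi_d$ at scale $u=6\sigma\sqrt{\log(16n)}$, obtaining points $v'_i$ and vectors $\vartheta_i$. Apply it to $\Phi_r$ at scale $u_0$, and keep $v_1,v_2,v_3$ and $\theta_1,\theta_2$. Take $T=2$, $p=20\varepsilon/u_0$, and $K=m'-1$ actions.

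Set $\phi_d=v'_a$ if $t=0$, $s_0\in I$ and action $a$ is played. Set $\phi_d=v'_{m'}$ otherwise. Under $\vartheta_i$, the state $s_1$ has mean $u/2$ if $s_0\in I$ and $a_0=i$, and mean zero otherwise.

Set $\phi_r=v_a$ if $t=1$, $s_1>u/4$ and action $a\in\{1,2\}$ is played. Set $\phi_r=v_3$ otherwise. Draw $i\le K$ and $\theta\in\{\theta_1,\theta_2\}$ uniformly and independently.

Let $P\ge p/2$ be the largest probability of $s_1>u/4$ over policies. Both rewards have optimal value $u_0P/4\ge2.5\varepsilon$. The two values of any one policy sum to at most $u_0P/4$. So no policy is $\varepsilon$-optimal for both.

Let $F$ be the event that $s_1>u/4$ occurs by the deadline. Until this happens, all labels are fair coins. Off $F$, the learner has no information about $\theta$, even when told $i$, and succeeds with probability at most $1/2$. Hence $\mathbb P(F)\ge1/2$.

Now couple the run with one in which $f^*=0$. The two agree until $s_0\in I$ and $a_0=i$ occur together. Averaged over $i$, this happens by the deadline with probability at most $np/K$. Under $f^*=0$, the event $F$ has probability at most $ne^{-u^2/(32\sigma^2)}\le1/16$. Therefore $np/K\ge7/16$, and
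$$n\ge\frac{7Ku_0}{320\varepsilon}\ge\frac{u_0m'}{70\varepsilon}.\qquad∎$$

### A.6 Analysis for Finite MDPs

**Proof of Theorem 5.10.** Let $n_1=\lceil CT^2\log(2SAT/\delta)\rceil$ and $\delta'=\delta/(2T)$. Each $K_t$ is now a set of transitions. A prefix is covered if each of its transitions $(z_t,s_{t+1})$ belongs to $K_t$.

In phase $h$, let $V(z)$ count the visits to $z$ at step $h$ with a covered prefix. Let $V(z,s')$ count those followed by $s'$. Use the decreasing score
$$G(\tau)=\mathbf 1\{(z_0,\dots,z_h)\text{ is covered}\}\,\min\{1,\ 2Sn_1/V(z_h)\}.$$
Its total over $n_0$ episodes is $O(S^2An_1\log(2n_0))$. At the end of the phase, use the empirical transition frequencies as the model, and set $K_h=\{(z,s'):V(z,s')\ge n_1\}$.

As before, the counts $V(z)$ do not depend on the step-$h$ outcomes of the phase. Given these counts, $V(z,s')$ is binomial with mean $\mu=V(z)\,p^*(s'\mid z)$, where $p^*$ is the true transition kernel. By Chernoff bounds, the following hold for all $(z,s')$ with probability at least $1-\delta'$:

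- if $\mu<n_1/2$, then $V(z,s')<n_1$;
- if $\mu\ge n_1/2$, then $|V(z,s')-\mu|\le\mu/(2T)$.

Transitions in $K_h$ therefore have relative error at most $1/(2T)$. The true and model probabilities of any covered prefix are within a factor of 2, so the conclusion of Lemma 5.5 holds.

Transitions outside $K_h$ have $\mu<2n_1$. The probability of taking such a transition from $z$ is thus at most $\min\{1,2Sn_1/V(z)\}$. So the expected final score bounds the probability that coverage is first lost at step $h$.

By Lemma A.3, $\tilde O(T^3S^2A/\varepsilon)$ episodes per phase make this probability at most $\varepsilon/(20T)$ for every policy. This gives (8) after $\tilde O(T^4S^2A/\varepsilon)$ episodes. The reward phase and the panel are analyzed as in Appendix A.4. ∎
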